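\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\allowdisplaybreaks

\title{The optimal performance guarantee for minimizing\\ nonsupermodular nonsubmodular functions on a matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter determines how well an increasing set function with submodularity ratio $\gamma$ and curvature $\alpha$ can be minimized over the bases of a matroid. Karaca, Tihanyi and Kamgarpour proved the guarantee $1/(\gamma(1-\alpha))$ for the forward greedy algorithm. We give a randomized polynomial-time algorithm with guarantee
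\[
\frac{1}{\gamma(1-\alpha)}-\frac{1-\gamma}{\gamma}\Big(1-e^{-1/(1-\alpha)}\Big),
\]
and we show that any smaller constant requires exponentially many function evaluations, even under a cardinality constraint. We also find the optimal guarantee when the strong curvature is bounded in addition. The earlier bound turns out to be tight for the forward greedy algorithm, but a modular penalty in the greedy rule already beats it whenever $\gamma<1$.
\end{abstract}

\section{Introduction}

Actuator removal, multi-robot task allocation and video summarization can all be modeled as choosing a base of a matroid that minimizes an increasing set function $f$, see \cite{KTK}. The objectives in these applications are usually neither submodular nor supermodular. Their distance from these two properties is measured by the submodularity ratio $\gamma$ and the curvature $\alpha$, respectively. We ask for the smallest bound on $(f(S)-f(\emptyset))/(f(S^*)-f(\emptyset))$ that an efficient algorithm can guarantee, where $S$ is its output and $S^*$ is an optimal base.

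The existing guarantees for this problem come from the forward greedy algorithm. Karaca, Tihanyi and Kamgarpour \cite[Theorem~1]{KTK} prove the bound $1/(\gamma(1-\alpha))$, and they leave its tightness open. Sviridenko, Vondr\'ak and Ward \cite[Theorem~7]{SVW} prove the bound $1/(1-c)$, where $c$ is a third parameter, called the strong curvature in \cite{KTK}. The optimal constant is known in two boundary cases. For submodular objectives ($\gamma=1$) it is $1/(1-\alpha)$, by the work of Iyer, Jegelka and Bilmes \cite{IJB}. For supermodular objectives ($\alpha=0$) it is $1+(1-\gamma)/(e\gamma)$, by the results of \cite{SVW} applied to complements. For $\gamma<1$ and $\alpha>0$, we are not aware of any size-independent guarantee that improves on the greedy bounds. Finding one is our first goal.

More progress has been made on maximization. The non-oblivious local search of Filmus and Ward \cite{FW} has been extended to nonsubmodular objectives \cite{Lu,TW}, and recently Fu et al.\ \cite{Fu} obtained further guarantees from a Poisson exchange process. These results do not provide the ratio we seek. Complementation, which underlies the reverse greedy guarantee \cite[Theorem~2]{KTK}, changes the reference value from $f(\emptyset)$ to the value of the full set. Subtracting $f$ from a modular function, as in \cite{SVW}, can produce a function with submodularity ratio zero once $\alpha>0$. Lower bounds that involve both $\gamma$ and $\alpha$ also appear to be missing for our problem. Proving a matching one is our second goal.

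We achieve both goals, and we do so for all three parameters at once. Write $\beta=1-\alpha$ and $\kappa=1-c$, and define
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(\gamma,\beta,\kappa)=\int_0^1\min\Big\{q(t),\frac1\kappa\Big\}\,dt,
\qquad q(t)=\frac{1-(1-\gamma)e^{-t/\beta}}{\gamma\beta}.
\end{equation}
One can always take $\kappa=\gamma\beta$, and then $\Lambda$ is the expression in the abstract. Our main result is that a randomized local search attains the ratio $\Lambda$ on every matroid (Theorem~\ref{thm:ls} and Corollary~\ref{cor:exact}), while no algorithm with subexponentially many evaluations attains a smaller constant (Theorem~\ref{thm:lb}). The ratio $\Lambda$ is strictly below the bound of \cite{KTK} whenever $\gamma<1$, and strictly below the greedy bound of \cite{SVW} whenever $c>\alpha$. Up to a factor $1+\varepsilon$, it is attained without knowing any of the parameters (Corollary~\ref{cor:free}). We also give a deterministic greedy rule that improves on \cite[Theorem~1]{KTK} (Theorem~\ref{thm:pen}), and we show that the ordinary forward greedy algorithm does not (Proposition~\ref{prop:greedy}).

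Section~\ref{sec:prelim} collects the definitions and states the problem. Section~\ref{sec:alg} analyzes the two algorithms, Section~\ref{sec:tight} proves the lower bounds, and Section~\ref{sec:comp} compares the guarantees.

\section{Preliminaries}\label{sec:prelim}

\subsection{Properties of set functions and set constraints}

Throughout, $V$ is a finite set and $f:2^V\to\R$ is increasing. We write $j$ for $\{j\}$, and $\rho_j(S)=f(S\cup j)-f(S)\ge0$ for the discrete derivative. Adding a constant to $f$ affects none of our statements, so all calculations assume $f(\emptyset)=0$.

\begin{definition}
For $\gamma,\beta,\kappa\in(0,1]$, the class $\C(\gamma,\beta,\kappa)$ consists of the increasing functions such that, for every $j\in V$,
\begin{align}
\beta\rho_j(S)\le\rho_j(R)&\le\rho_j(S)/\gamma &&\text{for all } S\subseteq R\subseteq V\setminus j,\label{eq:nested}\\
\kappa\rho_j(S)&\le\rho_j(R) &&\text{for all } S,R\subseteq V\setminus j.\label{eq:strong}
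\end{align}
\end{definition}

In the terminology of \cite{KTK}, condition \eqref{eq:nested} says that the submodularity ratio is at least $\gamma$ and the curvature is at most $\alpha=1-\beta$. Condition \eqref{eq:strong} says that the strong curvature is at most $c=1-\kappa$. The two conditions are related as follows.

\begin{proposition}\label{prop:adm}
Condition \eqref{eq:nested} implies \eqref{eq:strong} with $\kappa=\gamma\beta$. Condition \eqref{eq:strong} implies \eqref{eq:nested} with $\gamma=\beta=\kappa$.
\end{proposition}
\begin{proof}
Under \eqref{eq:nested}, we have $\rho_j(R)\ge\beta\rho_j(\emptyset)\ge\gamma\beta\rho_j(S)$ for all $S,R\subseteq V\setminus j$. For the second claim, apply \eqref{eq:strong} to $(S,R)$ and to $(R,S)$.
\end{proof}

Hence it suffices to consider triples with $\gamma\beta\le\kappa\le\min\{\gamma,\beta\}$, which we call \emph{admissible}. The choice $\kappa=\gamma\beta$ adds no assumption to those of \cite{KTK}. We record some properties of the constant in \eqref{eq:Lambda}.

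\begin{proposition}\label{prop:Lambda}
Let $(\gamma,\beta,\kappa)$ be admissible, and let $\mu=\max\{1/e,\,1-\beta\}$.
\begin{itemize}
\item[(i)] We have $\Lambda\le1/\kappa$, with equality if and only if $\kappa=\beta$. Moreover,
\[
\Lambda\le\Lambda(\gamma,\beta,\gamma\beta)=\frac1{\gamma\beta}-\frac{1-\gamma}{\gamma}\big(1-e^{-1/\beta}\big).
\]
\item[(ii)] We have $\Lambda-1\ge\mu(1/\kappa-1)$, and hence $\Lambda\ge\mu/\kappa$.
\item[(iii)] If each parameter is divided by a factor in $[1,1+\varepsilon]$, then $\Lambda$ grows by a factor of at most $(1+\varepsilon)^3$.
\end{itemize}
\end{proposition}
\begin{proof}
The function $q$ is continuous and nondecreasing, with $q(0)=1/\beta$ and $q\le1/(\gamma\beta)$. This gives (i). Since $1-\gamma\le1-\gamma\beta$, we have $q(t)-1\ge(1/(\gamma\beta)-1)(1-e^{-t/\beta})$. Thus
\[
\min\{q(t),1/\kappa\}-1\ge(1/\kappa-1)(1-e^{-t/\beta}),
\]
and (ii) follows from $\int_0^1(1-e^{-t/\beta})\,dt\ge\mu$. For (iii), write $q(t)=\beta^{-1}[e^{-t/\beta}+\gamma^{-1}(1-e^{-t/\beta})]$. The term $e^{-t/\beta}$ does not grow. Each of $\kappa^{-1}$, $\beta^{-1}$, $\gamma^{-1}$ and $1-e^{-t/\beta}$ grows by a factor of at most $1+\varepsilon$, the last one by concavity of $s\mapsto1-e^{-s}$.
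\end{proof}

Let $\ell_j=\rho_j(\emptyset)$ and $\ell(S)=\sum_{j\in S}\ell_j$. Adding the elements of $S$ one at a time and using \eqref{eq:nested} gives
\begin{equation}\label{eq:sandwich}
\beta\,\ell(S)\le f(S)\le\ell(S)/\gamma .
\end{equation}
The bound in \cite[Theorem~1]{KTK} is the product of the two losses in \eqref{eq:sandwich}. Our improvement comes from the term $-f(S)$ in the next proposition: when $f(S)$ is close to $\ell(S)/\gamma$, the elements of an optimal base are still cheap to add to subsets of $S$.

\begin{proposition}\label{prop:key}
Let $f\in\C(\gamma,\beta,\kappa)$ and $S,O\subseteq V$. For each $j\in O$, let $A_j\subseteq S\setminus j$. Then
\begin{equation}\label{eq:key}
\sum_{j\in O}\rho_j(A_j)\le\frac1\beta\Big(f(O)-f(S)+\frac{\ell(S)}\gamma\Big)
\qquad\text{and}\qquad
\sum_{j\in O}\rho_j(A_j)\le\frac{f(O)}\kappa .
\end{equation}
\end{proposition}
\begin{proof}
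Build $S\cup O$ one element at a time, first starting from $S$ and then starting from $O$. By \eqref{eq:nested},
\[
f(S)+\beta\sum_{j\in O\setminus S}\rho_j(A_j)\le f(S\cup O)\le f(O)+\frac{\ell(S\setminus O)}\gamma .
\]
Adding the inequalities $\beta\rho_j(A_j)\le\ell_j/\gamma$ for $j\in O\cap S$ proves the first bound. For the second, write $f(O)$ as a telescoping sum and apply \eqref{eq:strong} to each term.
\end{proof}

We now turn to the constraints.

\begin{definition}
A matroid $\mathcal M=(V,\F)$ is a nonempty family $\F\subseteq2^V$ of independent sets that is closed under taking subsets and has the augmentation property: if $S,R\in\F$ and $|S|<|R|$, then $S\cup j\in\F$ for some $j\in R\setminus S$. Its bases are the maximal independent sets. Their common cardinality is the rank.
\end{definition}

We use three standard facts \cite{Sch}. A base minimizing a modular function can be found greedily. If $\{j\}\in\F$, then the sets $S\subseteq V\setminus j$ with $S\cup j\in\F$ form a matroid, the contraction $\mathcal M/j$. Finally, by Brualdi's theorem \cite{Bru}, any two bases $B$ and $O$ admit a bijection $\pi:B\to O$ that fixes $B\cap O$ pointwise and for which $(B\setminus i)\cup\pi(i)$ is a base for every $i\in B$.

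\subsection{Problem formulation}

Given a matroid $\mathcal M=(V,\F)$ of rank $N$ and a function $f\in\C(\gamma,\beta,\kappa)$ with an admissible triple, we consider
\begin{equation}\label{eq:problem}
\min_{S\subseteq V}\ f(S)\qquad\text{s.t.}\quad S\in\F,\quad |S|=N .
\end{equation}
An optimal solution is denoted by $S^*$. We say that a base $S$ has \emph{ratio at most $r$} if
\[
f(S)-f(\emptyset)\le r\,\big(f(S^*)-f(\emptyset)\big).
\]
Algorithms may evaluate $f$ and test independence. Real arithmetic and sampling have unit cost. Elements that lie in no independent set are deleted beforehand.

\section{Algorithms}\label{sec:alg}

\subsection{Penalized forward greedy algorithm and the performance guarantee}

Algorithm~\ref{alg:pen} charges each element its current discrete derivative plus a multiple of $\ell_j$. The multiple is chosen to cancel the term $\ell(S)$ in \eqref{eq:key}. Without the penalty, this is the forward greedy algorithm of \cite{KTK}, and the two use the same number of evaluations. Reweighting a modular term in a greedy rule is a known device in submodular maximization with costs \cite{NET}.

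\begin{algorithm}[ht]
\caption{Penalized Forward Greedy Algorithm}\label{alg:pen}
\begin{algorithmic}[1]
\Require Function $f$, matroid $(V,\F)$ of rank $N$, the product $\gamma\beta$
\Ensure Base $S^{\mathsf p}$
\State $S^0\gets\emptyset$
\For{$t=1,\dots,N$}
\State choose $s_t$ minimizing $\rho_j(S^{t-1})+\ell_j/(\gamma\beta)$ over $j\notin S^{t-1}$ with $S^{t-1}\cup j\in\F$
\State $S^t\gets S^{t-1}\cup s_t$
\EndFor
\State \Return $S^{\mathsf p}=S^N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pen}
For problem \eqref{eq:problem}, the output of Algorithm~\ref{alg:pen} has ratio at most
\[
\frac{1+\gamma\beta}{\gamma\beta(1+\beta)}=\frac1{\gamma(1-\alpha)}-\frac{1-\gamma}{\gamma(2-\alpha)} .
\]
\end{theorem}

The proof uses the standard ordering argument, see \cite[Lemma~1]{KTK}.

\begin{lemma}\label{lem:order}
Let $S^0,\dots,S^{N-1}$ be independent sets with $|S^t|=t$. The elements of $S^*$ can be listed as $s_1^*,\dots,s_N^*$ so that $s_t^*\notin S^{t-1}$ and $S^{t-1}\cup s_t^*\in\F$ for all $t$.
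\end{lemma}
\begin{proof}
Choose the elements in the order $t=N,\dots,1$. At step $t$, the unlisted elements of $S^*$ form an independent set of size $t$, so one of them augments $S^{t-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pen}]
By Lemma~\ref{lem:order}, the element $s_t^*$ is a candidate at step $t$. Summing the greedy inequalities and applying the first bound in \eqref{eq:key} with $S=S^{\mathsf p}$ and $O=S^*$, we get
\[
f(S^{\mathsf p})+\frac{\ell(S^{\mathsf p})}{\gamma\beta}
\le\sum_{t=1}^N\rho_{s_t^*}(S^{t-1})+\frac{\ell(S^*)}{\gamma\beta}
\le\frac{f(S^*)-f(S^{\mathsf p})}\beta+\frac{\ell(S^{\mathsf p})+\ell(S^*)}{\gamma\beta}.
\]
Hence $(1+\beta)f(S^{\mathsf p})\le f(S^*)+\ell(S^*)/\gamma$. It remains to use $\ell(S^*)\le f(S^*)/\beta$ from \eqref{eq:sandwich}.
\end{proof}

If the penalty is dropped and the second bound in \eqref{eq:key} is used instead, this argument gives the ratio $1/\kappa$ of \cite{SVW} for the ordinary forward greedy algorithm. By Proposition~\ref{prop:adm}, that bound implies the one in \cite[Theorem~1]{KTK}.

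\subsection{Local search algorithm and the performance guarantee}

The second algorithm performs exchanges that decrease an auxiliary potential. The form of the potential is due to Filmus and Ward \cite{FW}, and adding a modular term to it is an idea of \cite{SVW}. Rescaled exponential weights have been used for nonsubmodular maximization, see \cite{TW,Zhang} and also \cite{Lu}. Here the weight grows exponentially up to a time $\tau$ and is constant afterwards, so that each bound in \eqref{eq:key} is used where it is stronger.

Let $\tau$ be the largest $t\in[0,1]$ with $q(t)\le1/\kappa$. It exists because $q(0)=1/\beta\le1/\kappa$. Set
\[
w(t)=e^{(\min\{t,\tau\}-\tau)/\beta},\qquad
\theta=\int_0^\tau w'(t)\,dt=1-e^{-\tau/\beta},\qquad
\lambda=\frac1\gamma\int_0^\tau t\,w'(t)\,dt=\frac{\tau-\beta\theta}\gamma .
\]
Then $\lambda\ge0$. Since $\int_0^\tau q(t)\,dt=\tau/(\gamma\beta)-(1/\gamma-1)\theta$, we have
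\begin{equation}\label{eq:split}
\Lambda=\theta+\frac\lambda\beta+\frac{1-\tau}\kappa .
\end{equation}
For $A\subseteq V$, let $A(t)$ be the random subset that keeps each element of $A$ independently with probability $t$. For $j\notin A$, define
\[
\Psi(A)=\int_0^1\frac{w(t)}t\,\E f(A(t))\,dt,\qquad
\psi_j(A)=\Psi(A\cup j)-\Psi(A)=\int_0^1w(t)\,\E\rho_j(A(t))\,dt .
\]
With $W=\int_0^1w(t)\,dt\le1$, inequality \eqref{eq:sandwich} gives
\begin{equation}\label{eq:Psi}
\beta W\ell(A)\le\Psi(A)\le W\ell(A)/\gamma .
\end{equation}

Algorithm~\ref{alg:ls} looks for an approximate local minimum of $\Psi+\lambda\ell$. Given $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and provided that $\kappa<1$, it uses the positive constants
\[
\Delta=\frac1\gamma-\beta,\qquad
\xi=\frac{\varepsilon\beta(\Lambda-1)}5,\qquad
K=\Big\lceil\frac{N\Delta}\xi\Big\rceil,\qquad
m=\Big\lceil\frac{\Delta^2}{2\xi^2}\ln\frac{2KN|V|}\delta\Big\rceil .
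\]
An estimate $\tilde\psi_j(A)$ is the average of $m$ independent samples of $W\rho_j(A(t))$, where $t$ has density $w/W$ on $[0,1]$. A pair $(i,j)$ is \emph{feasible} for a base $B$ if $i\in B$ and $(B\setminus i)\cup j$ is a base. This includes the pairs with $j=i$.

\begin{algorithm}[ht]
\caption{Local Search Algorithm}\label{alg:ls}
\begin{algorithmic}[1]
\Require Function $f$, matroid $(V,\F)$ of rank $N$, admissible $(\gamma,\beta,\kappa)$, tolerances $\varepsilon,\delta$
\Ensure Base $B$
\State $B\gets$ a base minimizing $\ell$, and $L\gets\ell(B)$
\State \textbf{if} $L=0$ or $\kappa=1$ \textbf{then return} $B$
\For{$K$ rounds}
\State compute a fresh estimate $\tilde\psi_j(B\setminus i)$ for every feasible pair $(i,j)$
\If{some feasible pair has $\tilde\psi_j(B\setminus i)+(\lambda+3\xi)\ell_j+\frac{\xi L}N<\tilde\psi_i(B\setminus i)+(\lambda+\xi)\ell_i$}
\State $B\gets(B\setminus i)\cup j$ for one such pair
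\Else
\State \Return $B$
\EndIf
\EndFor
\State \Return $B$
\end{algorithmic}
\end{algorithm}

The following theorem is our main guarantee.

\begin{theorem}\label{thm:ls}
For problem \eqref{eq:problem}, with probability at least $1-\delta$, the output of Algorithm~\ref{alg:ls} has ratio at most $\Lambda+\varepsilon(\Lambda-1)$. The algorithm makes
\[
O\Big(\frac{|V|N^2}{(\varepsilon\beta)^3}\log\frac{|V|}{\varepsilon\beta\delta}\Big)
\]
evaluations of $f$, all at independent sets.
\end{theorem}

We first show that the search reaches an approximate local minimum.

\begin{lemma}\label{lem:local}
Suppose $L>0$ and $\kappa<1$. With probability at least $1-\delta$, the output $B$ satisfies, for every feasible pair $(i,j)$,
\begin{equation}\label{eq:local}
\psi_i(B\setminus i)+\lambda\ell_i\le\psi_j(B\setminus i)+(\lambda+4\xi)\ell_j+\xi L/N .
\end{equation}
\end{lemma}
\begin{proof}
Each sample for $\tilde\psi_j(A)$ has mean $\psi_j(A)$ and lies in $[W\beta\ell_j,W\ell_j/\gamma]$, an interval of length at most $\Delta\ell_j$. By Hoeffding's inequality \cite{Hoe}, conditionally on the earlier rounds, the estimation error exceeds $\xi\ell_j$ with probability at most $2e^{-2m\xi^2/\Delta^2}\le\delta/(KN|V|)$. There are at most $KN|V|$ estimates. Thus, with probability at least $1-\delta$, all of them have errors within these bounds. Assume that this event occurs.

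Let $\Phi=\Psi+(\lambda+2\xi)\ell$. A pair that passes the test in Line~5 satisfies
\[
\psi_j(B\setminus i)+(\lambda+2\xi)\ell_j+\xi L/N<\psi_i(B\setminus i)+(\lambda+2\xi)\ell_i ,
\]
so each exchange decreases $\Phi$ by more than $\xi L/N$. By \eqref{eq:Psi}, the initial base has $\Phi\le(W/\gamma+\lambda+2\xi)L$, and every base has $\Phi\ge(\beta W+\lambda+2\xi)L$. The total decrease is therefore at most $\Delta L\le K\xi L/N$, and fewer than $K$ exchanges take place. Hence the algorithm stops in a round in which every feasible pair fails the test. Replacing the estimates by the true values in the failed test gives \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
If $L=0$, the initial base has value zero by \eqref{eq:sandwich}. If $\kappa=1$, then $f=\ell$. In both cases the output is optimal. Otherwise, assume that the conclusion of Lemma~\ref{lem:local} holds, and let $\pi:B\to S^*$ be given by Brualdi's theorem. Define
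\[
\varphi(t)=\E f(B(t)),\qquad \sigma(t)=\sum_{i\in B}\E\rho_{\pi(i)}(B(t)\setminus i).
\]
The polynomial $\varphi$ satisfies $\varphi(0)=0$, $\varphi(1)=f(B)$ and $\varphi'(t)=\sum_{i\in B}\E\rho_i(B(t)\setminus i)$. Summing \eqref{eq:local} over the pairs $(i,\pi(i))$ and using $L\le\ell(S^*)$, we obtain
\begin{equation}\label{eq:sum}
\int_0^1w\varphi'\,dt+\lambda\ell(B)\le\int_0^1w\sigma\,dt+(\lambda+5\xi)\ell(S^*).
\end{equation}
Since $w(1)=1$ and $w$ is constant on $[\tau,1]$, integration by parts gives
\begin{equation}\label{eq:left}
\int_0^1w\varphi'\,dt=f(B)-\int_0^\tau w'\varphi\,dt .
\end{equation}

Next we bound $\sigma$. Either $\pi(i)=i$ or $\pi(i)\notin B$, so $B(t)\setminus i\subseteq B(t)\setminus\pi(i)$. Proposition~\ref{prop:key} therefore applies to every realization of $S=B(t)$, with $O=S^*$ and $A_{\pi(i)}=B(t)\setminus i$. Taking expectations yields
\[
\sigma(t)\le\frac1\beta\Big(f(S^*)-\varphi(t)+\frac{t\,\ell(B)}\gamma\Big)
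\qquad\text{and}\qquad
\sigma(t)\le\frac{f(S^*)}\kappa .
\]
We use the first bound on $(0,\tau)$, where $w/\beta=w'$, and the second on $(\tau,1)$, where $w=1$. By the definitions of $\theta$ and $\lambda$,
\begin{equation}\label{eq:right}
\int_0^1w\sigma\,dt\le\Big(\theta+\frac{1-\tau}\kappa\Big)f(S^*)-\int_0^\tau w'\varphi\,dt+\lambda\ell(B).
\end{equation}
When \eqref{eq:left} and \eqref{eq:right} are inserted into \eqref{eq:sum}, both $\int_0^\tau w'\varphi\,dt$ and $\lambda\ell(B)$ cancel. We are left with
\[
f(B)\le\Big(\theta+\frac{1-\tau}\kappa\Big)f(S^*)+(\lambda+5\xi)\ell(S^*)\le\Big(\Lambda+\frac{5\xi}\beta\Big)f(S^*),
\]
where the last step uses \eqref{eq:sandwich} and \eqref{eq:split}. As $5\xi/\beta=\varepsilon(\Lambda-1)$, this is the claimed ratio.

Finally, $\Delta=(1/\gamma-1)+(1-\beta)\le2(1/\kappa-1)$. Proposition~\ref{prop:Lambda}(ii) then gives $\Delta/\xi\le10e/(\varepsilon\beta)$. The algorithm makes $O(mKN|V|)$ evaluations, which is the stated bound.
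\end{proof}

The tolerance $\varepsilon$ can be removed by guessing one element of $S^*$.

\begin{corollary}\label{cor:exact}
A base with ratio at most $\Lambda$ can be found with probability at least $1-\delta$, in time polynomial in $|V|$, $1/(\gamma\beta)$ and $\log(1/\delta)$. In particular, under the assumptions of \cite[Theorem~1]{KTK}, this base has ratio at most
\[
\frac1{\gamma(1-\alpha)}-\frac{1-\gamma}\gamma\Big(1-e^{-1/(1-\alpha)}\Big).
\]
\end{corollary}
\begin{proof}
For each $j\in V$, the function $S\mapsto f(S\cup j)-f(j)$ on $V\setminus j$ belongs to $\C(\gamma,\beta,\kappa)$. Run Algorithm~\ref{alg:ls} on this function and $\mathcal M/j$ with $\varepsilon=\gamma/N$, and add $j$ to the output. Return the best of the resulting bases. If $j$ maximizes $\ell_j$ over $S^*$, then $f(j)\ge\ell(S^*)/N\ge\varepsilon f(S^*)$ by \eqref{eq:sandwich}. With probability at least $1-\delta$, the base obtained for this $j$ has value at most
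\[
f(j)+\big(\Lambda+\varepsilon(\Lambda-1)\big)\big(f(S^*)-f(j)\big)
\le\Lambda f(S^*)+(\Lambda-1)\big(\varepsilon f(S^*)-f(j)\big)\le\Lambda f(S^*).
\]
The last claim follows by taking $\kappa=\gamma\beta$.
\end{proof}

The parameters are hard to compute in general, and the forward greedy algorithm has the advantage of not using them. This advantage can be kept at an arbitrarily small cost.

\begin{corollary}\label{cor:free}
There is an algorithm that is not given $\gamma$, $\beta$ or $\kappa$, runs in time polynomial in $|V|$, $1/\varepsilon$ and $\log(1/\delta)$, and finds a base with ratio at most $(1+\varepsilon)\Lambda$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
Assume $\varepsilon\le1/2$. Let $B^0$ be a base minimizing $\ell$, and let $L=\ell(B^0)$. If $L=0$, then $B^0$ is optimal. Otherwise, set $r=f(B^0)/L$, so that $0<r\le1/\gamma$. Run Algorithm~\ref{alg:ls} for every admissible triple $(\gamma',\beta',\kappa')$ of integer powers of $1+\varepsilon$ such that
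\[
1/\beta'\le2/\varepsilon\qquad\text{and}\qquad r\le1/\gamma'\le1/\kappa'\le2er/\varepsilon .
\]
There are $O(\varepsilon^{-3}\log^3(1/\varepsilon))$ such triples. The bound on the number of evaluations in Theorem~\ref{thm:ls} holds even if $f\notin\C(\gamma',\beta',\kappa')$, so the total time is as claimed. Return the best among these outputs, $B^0$, and the ordinary forward greedy solution.

If $\beta\le\varepsilon$, the greedy solution has ratio at most $1/\kappa\le\Lambda/(1-\varepsilon)$ by Proposition~\ref{prop:Lambda}(ii). If $B^0$ has ratio at most $\Lambda$, we are also done. In the remaining case, the same proposition and \eqref{eq:sandwich} give $rL>\Lambda f(S^*)\ge\varepsilon L/(e\kappa)$. Thus $r\le1/\gamma\le1/\kappa<er/\varepsilon$. Round $\gamma$, $\beta$ and $\kappa$ down to powers of $1+\varepsilon$. The rounded triple is admissible, because rounding is monotone and $\gamma'\beta'$ is a power of $1+\varepsilon$ not exceeding $\kappa$. It is one of the triples tried, and its class contains $f$. By Theorem~\ref{thm:ls} and Proposition~\ref{prop:Lambda}(iii), that run has ratio at most $(1+\varepsilon)^4\Lambda$ with probability at least $1-\delta$. Rescaling $\varepsilon$ by a constant finishes the proof.
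\end{proof}

\section{Tightness of the performance guarantees}\label{sec:tight}

\subsection{A lower bound for all algorithms}

We now show that $\Lambda$ cannot be lowered for any admissible triple. The algorithm may be randomized, may know the parameters, and may evaluate $f$ at infeasible sets.

\begin{theorem}\label{thm:lb}
For every admissible $(\gamma,\beta,\kappa)$ and every $\varepsilon>0$, there are $\eta>0$ and an integer $D$ with the following property. Let $\mathcal M$ be the uniform matroid of rank $N$ on $DN$ elements. For every algorithm that makes at most $k$ evaluations, there is $f\in\C(\gamma,\beta,\kappa)$ on which the algorithm returns a base with ratio at most $\Lambda-\varepsilon$ with probability at most $(k+1)e^{-\eta^2N/2}$.
\end{theorem}

We hide a random optimal set, as in the lower bounds of \cite{SF,IJB}. The product $(1-u)e^{-v/\beta}$ below is a rescaled version of the profile familiar from hard instances of submodular maximization \cite{NW,Von}. The difficulty is to meet \eqref{eq:nested} and \eqref{eq:strong} on all subsets of $V$, while large sets reveal nothing.

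Fix $\eta\in(0,1/e]$, and write $z_+=\max\{z,0\}$. Set
\[
T=\ln(1/\eta),\qquad a=1/\gamma-1,\qquad C=\beta/\kappa,\qquad p(v)=\beta q(v)=1/\gamma-ae^{-v/\beta}.
\]
Admissibility gives $C\ge\max\{1,\beta/\gamma\}$. Let $d(v)=(p(v)-C)_+$ for $v<T$, and $d(v)=(1-\beta)/\gamma$ for $v\ge T$. For $u\in[0,1]$ and $v\ge0$, define
\[
H(u,v)=\frac{\beta u+v}\gamma-\int_0^vd(s)\,ds-a\beta\Big(1-\max\big\{(1-u)e^{-v/\beta},\,e^{-T/\beta}\big\}\Big).
\]
For $O\subseteq V$ with $|O|=N$, our objective is
\[
f_O(S)=N\,G\Big(\frac{|S\cap O|}N,\frac{|S\setminus O|}N\Big),
\qquad G(x,y)=H\big((x-\eta)_+,\ y+\min\{x,\eta\}\big).
\]
In words, the first $\eta N$ elements taken from $O$ are treated like elements outside $O$.

\begin{lemma}\label{lem:hard}
The function $f_O$ has the following properties.
\begin{itemize}
\item[(i)] $f_O\in\C(\gamma,\beta,\kappa)$ and $f_O(\emptyset)=0$.
\item[(ii)] If $|S\cap O|\le\eta N$ or $|S|\ge(T+1)N$, then $f_O(S)$ equals $f_0(S):=NH(0,|S|/N)$.
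\item[(iii)] $f_O(O)\le N(\beta+2\eta/\gamma)$, whereas $f_0(S)=N\beta\Lambda$ whenever $|S|=N$.
\end{itemize}
\end{lemma}
\begin{proof}
All derivatives in this proof are right derivatives. Let $\chi(u,v)$ be the indicator of $(1-u)e^{-v/\beta}>e^{-T/\beta}$, and put
\[
P=1/\gamma-a\chi e^{-v/\beta},\qquad Q=1/\gamma-a\chi(1-u)e^{-v/\beta}.
\]
The partial derivatives of $H$ are $H_u=\beta P$ and $H_v=Q-d(v)$. We need four observations.
\begin{itemize}
\item[(a)] $P$ and $Q$ are nondecreasing in both variables, and $1\le p(v)\le P\le Q\le1/\gamma$. If $u=0$, then $P=Q$.
\item[(b)] If $v\ge T$, then $\chi=0$. Hence $P=Q=1/\gamma$ and $H_u=H_v=\beta/\gamma$.
\item[(c)] If $v<T$, then $H_v\ge p(v)-d(v)=\min\{p(v),C\}\ge1$. The first inequality is an equality when $u=0$.
\item[(d)] $\beta Q\le H_v\le Q$. The upper bound holds because $d\ge0$. The lower bound is clear if $d(v)=0$ or $v\ge T$. Otherwise, (c) gives $H_v\ge C\ge\beta/\gamma\ge\beta Q$.
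\end{itemize}

To prove (i), regard $u=(x-\eta)_+$ and $v=y+\min\{x,\eta\}$, and hence $P$ and $Q$, as nondecreasing functions of $z=(x,y)$. We have $G_y=H_v$. Moreover, $G_x=H_v$ with $u=0$ when $x<\eta$, and $G_x=H_u$ when $x\ge\eta$. Let $(g,M,Z)$ be either
\[
\big(G_y,\ Q,\ \{v\ge T\}\big)\qquad\text{or}\qquad\big(G_x,\ P,\ \{x\ge\eta\text{ or }v\ge T\}\big).
\]
In both cases, (a)--(d) show that $\beta M\le g\le M$ everywhere, that $g=\beta M$ on $Z$, and that $g\ge1$ outside $Z$. Take $z\le z'$ coordinatewise. Then
\[
g(z')\ge\beta M(z')\ge\beta M(z)\ge\beta g(z).
\]
If $z\notin Z$, then $g(z')\le1/\gamma\le g(z)/\gamma$. If $z\in Z$, then $z'\in Z$ too, and $g(z')\le\beta/\gamma\le g(z)/\gamma$. Furthermore, $G_y$ takes values in $[\min\{1,\beta/\gamma\},1/\gamma]$, and $G_x$ takes values in $[\beta,C]$. The ratios of the endpoints of these intervals are $\min\{\gamma,\beta\}\ge\kappa$ and $\kappa$. Hence $\kappa g(z)\le g(z')$ for arbitrary $z$ and $z'$.

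The function $G$ is Lipschitz. For $j\notin S$, the derivative $\rho_j(S)$ of $f_O$ is therefore the average of $g$ over a coordinate segment of length $1/N$ that starts at $(|S\cap O|,|S\setminus O|)/N$. Here $g=G_x$ if $j\in O$, and $g=G_y$ otherwise. Averaging the pointwise inequalities over corresponding points of two such segments proves \eqref{eq:nested} and \eqref{eq:strong}. Since $g>0$ and $H(0,0)=0$, part (i) follows.

For (ii), note that $u+v=|S|/N$. In the first case $u=0$. In the second case $v\ge T$, so (b) gives $H(u,v)=H(0,v)+u\beta/\gamma=H(0,u+v)$.

For (iii), the bounds $H_u\ge0$, $H_v\le1/\gamma$ and $e^{-T/\beta}\le\eta$ give
\[
f_O(O)/N=H(1-\eta,\eta)\le H(1,0)+\eta/\gamma=\beta+a\beta e^{-T/\beta}+\eta/\gamma\le\beta+2\eta/\gamma .
\]
Since $T\ge1$, observation (c) gives $H(0,1)=\int_0^1\min\{p(v),C\}\,dv=\beta\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
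Choose $\eta$ so small that $\beta\Lambda/(\beta+2\eta/\gamma)>\Lambda-\varepsilon$, and let $D=\lceil2(T+1)/\eta\rceil$. Draw $O$ uniformly among the $N$-element subsets of $V$. For a fixed set $S$ with $|S|<(T+1)N$, the variable $|S\cap O|$ has mean $|S|/D\le\eta N/2$. By Hoeffding's inequality for sampling without replacement \cite{Hoe}, it exceeds $\eta N$ with probability at most $e^{-\eta^2N/2}$. Lemma~\ref{lem:hard}(ii) thus gives
\[
\Pr[f_O(S)\ne f_0(S)]\le e^{-\eta^2N/2}\qquad\text{for every fixed }S\subseteq V.
\]

Fix the random choices of the algorithm and answer its queries with $f_0$. This determines at most $k$ queried sets and one output, none of which depends on $O$. With probability at least $1-(k+1)e^{-\eta^2N/2}$, the functions $f_O$ and $f_0$ agree on all these sets. In that event the algorithm returns the same output on $f_O$. If the output is a base, its value is $N\beta\Lambda$, while the optimum is at most $N(\beta+2\eta/\gamma)$. Its ratio then exceeds $\Lambda-\varepsilon$. Averaging over the random choices shows that some fixed $O$ has the required property.
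\end{proof}

\subsection{A lower bound for the forward greedy algorithm}

The next example shows that a change of algorithm was necessary. For $\kappa=\gamma\beta$, it answers the tightness question of \cite{KTK} for the forward greedy guarantee.

\begin{proposition}\label{prop:greedy}
For every admissible triple, the worst-case ratio of the ordinary forward greedy algorithm on $\C(\gamma,\beta,\kappa)$, with arbitrary tie-breaking, is $1/\kappa$. This holds already for partition matroids.
\end{proposition}
\begin{proof}
Only the lower bound needs a proof. Let $b=\kappa/\gamma\in[\beta,1]$. The ground set consists of pairs $\{s_{t,i},o_{t,i}\}$, with levels $1\le t\le n$ and indices $1\le i\le M$. A base takes one element from each pair. Let $z_{t,i}(S)=\gamma^{1-t}$ if $t\ge2$ and $s_{t-1,i}\notin S$, and let $z_{t,i}(S)=\gamma^{-t}$ otherwise. With the concave function $h(z)=bz+(1-b)\min\{z,\gamma^{-n}\}$, define
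\[
Y(S)=\sum_{o_{t,i}\in S}z_{t,i}(S),\qquad f(S)=\sum_{s_{t,i}\in S}\gamma^{-t}+h(Y(S)).
\]

For $j\notin S$, we can write $\rho_j(S)=\omega_j+\nu_j(S)y_j(S)$. Here $\omega_j$ equals $\gamma^{-t}$ for $j=s_{t,i}$ and zero for $j=o_{t,i}$. The increment $y_j(S)=Y(S\cup j)-Y(S)$ is nonnegative and nondecreasing in $S$. The factor $\nu_j(S)\in[b,1]$ is the average slope of $h$ on $[Y(S),Y(S\cup j)]$, read as the right derivative if this interval is a point. By concavity, it is nonincreasing in $S$.

It follows that $\rho_j(R)\ge b\rho_j(S)$ for $S\subseteq R\subseteq V\setminus j$. We also have $\rho_j(R)\le\rho_j(S)/\gamma$. For $j=o_{t,i}$, this holds because $y_j(R)\le y_j(S)/\gamma$. For $j=s_{t,i}$, it holds because $y_j\le\gamma^{-t-1}-\gamma^{-t}$, so that $\rho_j\in[\gamma^{-t},\gamma^{-t-1}]$. As $b\ge\beta$ and $\gamma b=\kappa$, Proposition~\ref{prop:adm} shows that $f\in\C(\gamma,\beta,\kappa)$.

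Suppose the current greedy set consists of all $s$-elements below level $t$ and some of those at level $t$. Then $Y=0$, every feasible element has derivative at least $\gamma^{-t}$, and the remaining $s$-elements at level $t$ attain this value. The algorithm can therefore return all $s$-elements, at cost $M\Gamma_n$ with $\Gamma_n=\sum_{t=1}^n\gamma^{-t}$. The base of all $o$-elements costs at most $bM(\gamma\Gamma_n+1/\gamma)+\gamma^{-n}$. Letting $M\to\infty$ and then $n\to\infty$ gives the ratio $1/(b\gamma)=1/\kappa$.
\end{proof}

\section{Comparison of the performance guarantees}\label{sec:comp}

When only $\gamma$ and $\alpha$ are specified, the guarantees discussed here all have the form
\[
\frac1{\gamma(1-\alpha)}-\frac{1-\gamma}\gamma\,s .
\]
The forward greedy algorithm has $s=0$, the penalized version has $s=1/(2-\alpha)$, and the optimal value is $s=1-e^{-1/(1-\alpha)}$. The optimal guarantee reduces to the constant of \cite{IJB} at $\gamma=1$ and to that of \cite{SVW} at $\alpha=0$. As $\gamma$ and $\alpha$ tend to zero, it improves on \cite[Theorem~1]{KTK} by a factor approaching $e$. By Proposition~\ref{prop:Lambda}(ii), no larger factor is possible.

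Table~\ref{tab:comp} gives numerical values. Its first three rows have $\kappa=\gamma\beta$. The last two rows show that the improvement persists under a stronger bound on $c$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
$\gamma$&$\alpha$&$c$&Greedy \cite{KTK}&Greedy \cite{SVW}&Theorem~\ref{thm:pen}&Optimal ratio $\Lambda$\\
\midrule
0.5&0.1&0.55&2.222&2.222&1.696&1.551\\
0.5&0.5&0.75&4.000&4.000&3.333&3.135\\
0.1&0.2&0.92&12.500&12.500&7.500&6.079\\
0.1&0.2&0.90&12.500&10.000&7.500&6.079\\
0.2&0.5&0.80&10.000&5.000&7.333&4.675\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the ratio for several admissible triples.}\label{tab:comp}
\end{table}

All these guarantees use $f(\emptyset)$ as the reference value. The reverse greedy guarantee of \cite{KTK} uses $f(V)$ instead, and returning the better of the two solutions retains both bounds. It remains open whether a deterministic polynomial-time algorithm can approach $\Lambda$ for every admissible triple.

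\end{document}
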